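# SHARP EXPONENTS IN POD A-PRIORI ERROR ESTIMATES FOR A SEMILINEAR PARABOLIC EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the Galerkin approximation by proper orthogonal decomposition (POD) of $y_t-\Delta y+\sinh(by)=f$ with homogeneous Neumann conditions in dimension $d\le3$. The coefficient $b\ge0$ is bounded, the initial value is a bounded $H^1$ function, and $f\in L^r$ with $r\ge2$, $r>d/2+1$. The POD basis is computed from the exact trajectory. For globally Lipschitz nonlinearities the squared $L^2(0,T;H^1)$ error $E_\ell$ is at most a rank-independent multiple of a squared projection error $R_\ell$. For the hyperbolic sine we prove that this remains true if $d\le2$ and is false if $d=3$. In three dimensions we obtain $E_\ell\le CR_\ell^\theta/\log^2(e+1/R_\ell)$, where $\theta=(4r-6)/(5r-6)$ for $r<3$ and $\theta=2/3$ for $3\le r\le\infty$. Examples on a cube show that $\theta$ cannot be increased, even if $C$ may depend arbitrarily on the data. For $r<3$ the logarithmic factor is optimal as well.

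*Mathematics Subject Classification.* 65M15, 65M60, 35K58.

*Key words and phrases.* Proper orthogonal decomposition, semilinear parabolic equations, a-priori error estimates, lower bounds.

## 1. INTRODUCTION

We study reduced-order models for the heat equation with reaction term $\sinh(by)$. Lass, Trenz and Volkwein [8] take this equation from lithium-ion battery modeling, use it as the state equation of an optimal control problem, and reduce it by POD. In [8, Proposition 5.3] they bound the squared error $E_\ell$ of the model of rank $\ell$ by $CR_\ell$. Here $R_\ell$ consists of the neglected POD eigenvalues and the projection error of the time derivative. The constant in their proof involves the maximum norm of the reduced solution. POD models obey no maximum principle, so it is not clear that $C$ stays bounded as $\ell$ grows. Without such a bound the estimate gives no rate.

POD error estimates for parabolic problems go back to [7]. Estimates without snapshots of the time derivative were developed in [3, 11, 5]. For nonlinearities of arbitrary growth the closest work is [4]. There the maximum norm of the projected finite element solution is controlled by an inverse inequality, which requires the eigenvalue tail to be at most of the order of the mesh size. In [6] it is shown that POD projection errors can concentrate at a single time. For finite elements, optimal estimates hold without growth conditions because the discrete solutions are uniformly bounded [9]. For elliptic problems of at most critical growth no such bound is needed [1]. We know of no earlier result showing that the growth of a monotone nonlinearity lowers the order of a POD estimate.

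We determine the best exponent in a rank-independent estimate $E_\ell\le CR_\ell^\theta$ for bounded $H^1$ initial values and sources in $L^r$. In one and two dimensions the estimate holds with $\theta=1$. In three dimensions the best exponent increases from $8/13$ to $2/3$ as $r$ goes from $5/2$ to $3$, and it stays at $2/3$ up to $r=\infty$. For $r<3$ the linear estimate fails even with zero initial value and an arbitrarily small source. All results hold for POD in $L^2$ and in $H^1$. They concern the energy norm error of the state, without time discretization.

Both bounds come from the fact that, at each point of the domain, the POD projection acts as an orthogonal projection in $L^2(0,T)$. It can therefore turn a low, narrow, long-lived bump into a high, short-lived peak. In three dimensions such a peak is almost invisible in $H^1$, but the hyperbolic sine prevents the Galerkin solution from following it. Conversely, a short time average lowers all peaks, and this gives the upper bound.

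Section 2 introduces the equation and its reduced model. The upper bounds are stated in Section 3. Section 4 contains the lower bounds and a criterion for them, which is verified for two examples in Section 5. The longer proofs are collected in the Appendix.

## 2. THE EQUATION AND ITS POD GALERKIN APPROXIMATION

**2.1. The semilinear parabolic equation.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. We write $Q=(0,T)\times\Omega$, $H=L^2(\Omega)$ and $V=H^1(\Omega)$. Let $A=-\Delta$ be the Neumann Laplacian in $H$, and let $S(t)=e^{-tA}$. The state equation is

$$y_t+Ay+\sinh(by)=f,\qquad y(0)=y_\circ. \tag{2.1}$$

In [8] the coefficient is $b=\sum_i\mu_ib_i$ with a control parameter $\mu$, which is fixed here.

**Assumption 1.**

a) We have $0\le b\in L^\infty(\Omega)$, $y_\circ\in V\cap L^\infty(\Omega)$ and $f\in L^r(Q)$, where $2\le r\le\infty$ and $r>d/2+1$.

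b) The norms of $b$, $y_\circ$ and $f$ in these spaces are at most $M$, where $M\ge1$.

This adds two conditions to those of [8]. The condition $y_\circ\in V$ is needed to project $y_\circ$ in $V$, and $r\ge2$ is a restriction only for $d=1$. In Sections 2 and 3, $C$ denotes constants that depend only on $\Omega$, $T$, $r$ and $M$. We set

$$\mathcal Z=H^1(0,T;H)\cap L^2(0,T;D(A))\hookrightarrow C([0,T];V).$$

By [8, Theorem 2.2] (see also [12, Theorem 5.5]) and maximal $L^2$ regularity, (2.1) has a unique solution, and $\|y\|_{\mathcal Z}+\|y\|_{L^\infty(Q)}\le C$.

**2.2. The POD Galerkin method.** The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ without subscript refer to $L^2(0,T)$. Let $X$ be $H$ or $V$. For $z\in L^2(0,T;X)$ define

$$K_z:L^2(0,T)\to X,\qquad K_zv=\int_0^Tv(t)z(t)\,dt.$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K_yK_y^*$, with $X$-orthonormal eigenfunctions $\psi_i$. For $\lambda_\ell>0$ let $\mathcal P^\ell$ be the $X$-orthogonal projection onto $V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$. Let $\Pi^\ell$ be the orthogonal projection in $L^2(0,T)$ onto $K_y^*V^\ell$. The singular value decomposition of $K_y$ gives

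$$V^\ell=K_y(\operatorname{ran}\Pi^\ell)\subset D(A)\cap L^\infty(\Omega),\qquad(\mathcal P^\ell y)(\cdot,x)=\Pi^\ell\big(y(\cdot,x)\big). \tag{2.2}$$

The reduced solution $y^\ell\in H^1(0,T;V^\ell)$ satisfies $y^\ell(0)=\mathcal P^\ell y_\circ$ and

$$\int_\Omega y^\ell_t\psi+\nabla y^\ell\cdot\nabla\psi+\sinh(by^\ell)\psi\,dx=\int_\Omega f\psi\,dx\quad\text{for all }\psi\in V^\ell. \tag{2.3}$$

Testing with $y^\ell$ shows that it exists on $[0,T]$ and that

$$\|y^\ell\|_{C([0,T];H)}^2+\|y^\ell\|^2_{L^2(0,T;V)}+\int_Qy^\ell\sinh(by^\ell)\le C_T\big(\|y_\circ\|_V^2+\|f\|_{L^2(Q)}^2\big), \tag{2.4}$$

where $C_T$ depends only on $T$. With $\varrho=y-\mathcal P^\ell y\in\mathcal Z$ we define $E_\ell=\|y-y^\ell\|^2_{L^2(0,T;V)}$ and

$$R_\ell=\begin{cases}\|\varrho\|^2_{L^2(0,T;V)}+\|\varrho_t\|^2_{L^2(0,T;V')}=\sum_{i>\ell}\lambda_i+\|\varrho_t\|^2_{L^2(0,T;V')}&\text{if }X=V,\\[1mm]\|\varrho\|^2_{L^2(0,T;V)}=\sum_{i>\ell}\lambda_i\|\psi_i\|_V^2&\text{if }X=H.\end{cases}$$

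The sums run over the positive eigenvalues. The first expression is the right-hand side of [8, (5.4)], with the derivative term integrated in time. The second is the error expression of [11].

## 3. A-PRIORI ERROR ESTIMATES

For $d=3$ we put

$$\alpha=\min\{2-3/r,\,1\},\qquad\theta=\frac{2\alpha}{2\alpha+1},\qquad\omega_r(R)=\frac{R^\theta}{\log^2(e+1/R)},\qquad\omega_r(0)=0.$$

This is the exponent $\theta$ of the abstract. The operator $I-\Pi^\ell$, acting on the time variable, is a contraction for the norm

$$\|z\|_*=\operatorname*{ess\,sup}_{x\in\Omega}\|z(\cdot,x)\|\le\|z\|_{L^2(0,T;L^\infty(\Omega))}.$$

The Appendix contains the proofs of the following two statements.

**Lemma 3.1.** *Let Assumption 1 hold and let $\varepsilon=R_\ell^{1/2}\in(0,1/2]$. Then $\|\varrho\|_*\le C\varepsilon\log(1/\varepsilon)$ if $d\le2$, and $\|\varrho\|_*\le C\varepsilon^\theta$ if $d=3$.*

**Proposition 3.2.** *Under the same hypotheses,*

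$$E_\ell\le C\Big(\varepsilon^2+\frac{\|\varrho\|_*^2}{\log^2(1/\varepsilon)}\Big).$$

**Theorem 3.3.** *Let Assumption 1 hold and let $X\in\{H,V\}$. There is a constant $C=C(\Omega,T,r,M)$ such that for every $\ell$ with $\lambda_\ell>0$*

$$E_\ell\le CR_\ell\quad\text{if }d\le2,\qquad E_\ell\le C\omega_r(R_\ell)\quad\text{if }d=3.$$

*Proof.* If $R_\ell=0$, then $y$ solves (2.3), so $E_\ell=0$. If $R_\ell>1/4$, we use $E_\ell\le C$, which follows from (2.4). Otherwise we insert Lemma 3.1 into Proposition 3.2. □

## 4. LOWER BOUNDS

From now on $\Omega=(0,\pi)^3$ and $b\equiv1$. The time $T>0$ and the space $X\in\{H,V\}$ are arbitrary.

**4.1. Optimality of the estimate.** Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. We say that a pair $(f,y_\circ)$ *violates* $\omega$ if there are ranks $\ell_1<\ell_2<\dots$ with

$$\lambda_{\ell_j}>\lambda_{\ell_j+1}\qquad\text{and}\qquad E_{\ell_j}>j\,\omega(R_{\ell_j}). \tag{4.1}$$

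The first condition makes the POD spaces of these ranks unique.

**Theorem 4.1.**

a) *Let $5/2<r<3$ and $\omega(R)=o(\omega_r(R))$ as $R\to0$. Then $\omega$ is violated by pairs of arbitrarily small norm in $L^r(Q)\times(V\cap L^\infty(\Omega))$.*

b) *Let $5/2<r<3$. Then $\omega(R)=R^{8/9}$ is violated by pairs with $y_\circ=0$ and arbitrarily small $f\in L^r(Q)$.*

c) *For every $\theta'>2/3$, the function $\omega(R)=R^{\theta'}$ is violated by a pair in $L^\infty(Q)\times(V\cap L^\infty(\Omega))$.*

*In particular, for $d=3$ the exponent $\theta$ in Theorem 3.3 is optimal for every $r\in(5/2,\infty]$.*

The proof uses the examples of Section 5 and is completed in the Appendix.

**Remark 4.2.** 1) In c) the maximum norm of our initial value grows as $\theta'\downarrow2/3$. For $r\ge3$ we do not claim that the logarithmic factor is optimal, or that $2/3$ is the best exponent for a fixed $M$.

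2) Suppose that $y^\ell$ is truncated to $[-M_0,M_0]$ inside the hyperbolic sine in (2.3), where $M_0\ge\|y\|_{L^\infty(Q)}$. The nonlinearity becomes globally Lipschitz and $y$ is unchanged. The usual test with $\mathcal P^\ell y-y^\ell$ then gives $E_\ell\le C(M_0)R_\ell$ on the same POD spaces. In [8, Section 7.3] the argument of the hyperbolic sine is bounded in order to stabilize the nonlinear solver. By Theorem 4.1, such a truncation also improves the worst-case exponent in three dimensions. ◇

**4.2. A criterion for large errors.** For $\mathbf k\in\mathbb N_0^3$ let $e_{\mathbf k}(x)=\prod_i\cos(k_ix_i)$. We call $z$ *elementary* if it is a finite sum $\sum c_{\mathbf k}(t)e_{\mathbf k}(x)$ with $c_{\mathbf k}\in C^\infty([0,T])$. Its *frequencies* are the $\mathbf k$ with $c_{\mathbf k}\ne0$. We set

$$\mathcal T_z=\operatorname{span}\{c_{\mathbf k}\}=(\ker K_z)^\perp.$$

The orthogonal projection onto a subspace $\mathcal T\subset L^2(0,T)$ is denoted by $\Pi_{\mathcal T}$.

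Every $y\in\mathcal Z\cap L^\infty(Q)$ solves (2.1) with $y_\circ=y(0)$ and $f=y_t+Ay+\sinh y$. Hence we may regard $E_\ell$ and $R_\ell$ as functions of $y$.

Fix an elementary function $y^0$. Let $u\neq0$ and $s$ be elementary functions that depend on a parameter $N\to\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote relations that hold for large $N$ up to constants independent of $N$. We put

$$\bar u=y^0+u,\quad y=\bar u+s,\quad\mathcal T=\mathcal T_{y^0}+\mathcal T_u,\quad\ell=\dim\mathcal T,\quad s_0(t)=s(t,0).$$

For $Y\in\{H,V\}$ let

$$\sigma_Y=\min\Big\{1,\ \min_{v\in\mathcal T_u,\ \|v\|=1}\|K_uv\|_Y\Big\},\qquad\varepsilon_Y=\|s\|_{L^2(0,T;Y)},\qquad\delta=\varepsilon_X/\sigma_X.$$

**Assumption 2.** There are numbers $k,\bar k,\Lambda,L\ge1$, depending on $N$, with $k\to\infty$ and the following properties.

a) The function $u$ depends only on $(t,x_1)$. The functions $u$ and $s$ have no common frequency, and all their frequencies satisfy $k\le|\mathbf k|\le\bar k$. Moreover, $\|y\|_{\mathcal Z}+\|y\|_{L^\infty(Q)}\lesssim1$.

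b) For $v\in\mathcal T_u$ and $g\in\mathcal T_{y^0}$ we have $|(v,g)|\le o(1)\|v\|\|g\|$ and $\|v'\|\lesssim\Lambda\|v\|$. Moreover, $\|u_t\|_{L^\infty(0,T;V)}\lesssim L$.

c) For $g\in\mathcal T_{y^0}$ we have $\|K_{u+s}g\|_V\lesssim k^{-2}\|g\|$. Moreover, $\varepsilon_V\lesssim1/k$ and $\delta(1+\|s_0\|\Lambda^{1/2})\to0$.

For large $N$ the frequencies of $y^0$, $u$ and $s$ are disjoint. Thus their values are mutually orthogonal in $H$ and in $V$, and $\mathcal T=\mathcal T_{\bar u}$. By b) the spaces $\mathcal T_{y^0}$ and $\mathcal T_u$ are almost orthogonal, so that

$$\|\Pi_{\mathcal T}v\|\lesssim\|\Pi_{\mathcal T_{y^0}}v\|+\|\Pi_{\mathcal T_u}v\|\quad\text{for }v\in L^2(0,T). \tag{4.2}$$

The space $\mathcal T_{y^0}$ is fixed and finite-dimensional, and $\max|v|^2\le\|v\|^2/T+2\|v\|\|v'\|$. Therefore

$$\|v'\|\lesssim\Lambda\|v\|,\qquad\max_{[0,T]}|v|\lesssim\Lambda^{1/2}\|v\|,\qquad\|K_{\bar u}v\|_Y\gtrsim\sigma_Y\|v\|\qquad\text{for }v\in\mathcal T. \tag{4.3}$$

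We defer the proofs of the next two propositions to the Appendix.

**Proposition 4.3.** *Let Assumption 2 hold. For large $N$ we have $\lambda_\ell>\lambda_{\ell+1}$ and*

$$\|v-\Pi_{\mathcal T}v\|\lesssim\delta\|v\|\quad\text{for }v\in\operatorname{ran}\Pi^\ell. \tag{4.4}$$

*If $X=H$, then $R_\ell\lesssim\bar k^2\varepsilon_H^2$. If $X=V$, then*

$$R_\ell\lesssim\varepsilon_V^2+k^{-4}\big(\Lambda^2\varepsilon_V^2+\|s_t\|^2_{L^2(0,T;V)}\big).$$

**Proposition 4.4.** *Let Assumption 2 hold. Let $t_0\in[0,T/2]$ and $\gamma\in(0,1]$ depend on $N$, and set $p=|(\Pi_{\mathcal T}s_0)(t_0)|$. If*

$$p\to\infty,\qquad\gamma\|s_0\|\lesssim p\,\sigma_V,\qquad\bar k^3e^{-p/4}=o(\gamma/L),$$

*then $E_\ell\gtrsim\gamma^3/L$.*

The number $p$ is the height of the peak that the projection in time creates at $x=0$.

## 5. EXAMPLES

**5.1. Settings.** For $N\in\mathbb N$ we use the bump

$$\beta_N=N^{-3}\sum_{\mathbf k\in\{N,\dots,2N-1\}^3}e_{\mathbf k}.$$

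Its frequencies satisfy $3N^2\le|\mathbf k|^2\le12N^2$, and none of them is a frequency of a function of $x_1$ alone. We have $\beta_N(0)=\|\beta_N\|_{L^\infty}=1$. Orthogonality and interpolation between $L^2$ and $L^\infty$ give

$$\|\beta_N\|_H\lesssim N^{-3/2},\qquad\|\beta_N\|_V\lesssim N^{-1/2},\qquad\|A\beta_N\|_{L^r}\lesssim N^{2-3/r}. \tag{5.1}$$

On $\overline\Omega$ we have $|\beta_N(x)-1|\le4N|x|$. Summing the cosines in the largest coordinate of $x$ gives $|\beta_N(x)|\le\sqrt3\pi/(N|x|)$. Let $N_1<N_2<\dots$ be powers of $8$. Splitting the sum at $N_j|x|=1$, we obtain

$$\Big\|\sum_{j=1}^J(-1)^j\beta_{N_j}\Big\|_{L^\infty(\Omega)}\le C_0\quad\text{for all }J, \tag{5.2}$$

with an absolute constant $C_0$.

Finally, we measure data by

$$\|z\|_{\mathcal D}=\|z(0)\|_V+\|z(0)\|_{L^\infty(\Omega)}+\|z_t+Az\|_{L^r(Q)}.$$

For $r>5/2$ the linear theory bounds $\|z\|_{\mathcal Z}+\|z\|_{L^\infty(Q)}$ by a multiple of $\|z\|_{\mathcal D}$. In both examples $y^0$ is an arbitrary fixed elementary function.

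**5.2. Example 1 (a bump sustained by the source).** Let $5/2<r<3$, so that $\alpha=2-3/r<1$. Choose $g_*\in C^\infty([0,T])$ with $g_*(0)=0$, $\|g_*\|=1$ and $g_*\perp\mathcal T_{y^0}$. For fixed $\eta>0$ set

$$k=\lceil120\,\eta^{-1}N^\alpha\log N\rceil,\qquad\varphi(t)=k\,\Phi(k^2t)+g_*(t),$$

$$u=\eta\,\nu\,k^{-2}\varphi(t)\cos(kx_1),\qquad s=\eta N^{-\alpha}g_*(t)\beta_N(x).$$

We consider two cases:

(i) $\Phi(t)=e^{-t}$ and $\nu=1$;

(ii) $\Phi(t)=te^{-t}$ and $\nu=k^{2/r-1}$. In this case $u(0)+s(0)=0$.

*Size of the data.* We compute

$$u_t+Au=\eta\nu\big(k(\Phi'+\Phi)(k^2t)+k^{-2}g_*'+g_*\big)\cos(kx_1).$$

Here $\Phi'+\Phi$ is zero in case (i) and equals $e^{-t}$ in case (ii). Together with (5.1) this yields $\|u+s\|_{\mathcal D}\le C(g_*)\eta$, with a constant independent of $\eta$ and $N$.

*Assumption 2.* Take $\bar k=4N$, $\Lambda=k^2$ and $L=\nu k^2$. For large $N$ we have $k\le N$, so a) holds. The space $\mathcal T_u$ is spanned by $\varphi$, and

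$$\|\varphi\|^2\to1+\int_0^\infty\Phi^2\,dt\le\frac32,\qquad(\varphi,g_*)\to1,\qquad|(\varphi,g)|\lesssim k^{-1}\|g\|\quad\text{for }g\in\mathcal T_{y^0}. \tag{5.3}$$

Since $\|\varphi'\|\lesssim k^2$ and $\max|\varphi'|\lesssim k^3$, b) follows. For $g\in\mathcal T_{y^0}$ we have $K_sg=0$ and $\|K_ug\|_V\lesssim k^{-2}\|g\|$. Furthermore,

$$\sigma_V\asymp\frac\nu k,\qquad\sigma_H\asymp\frac\nu{k^2},\qquad\varepsilon_V+\|s_t\|_{L^2(0,T;V)}\lesssim N^{-\alpha-1/2},\qquad\varepsilon_H\lesssim N^{-\alpha-3/2}.$$

Because $1/\nu\le N^{1/3}$, we get $\delta\lesssim N^{-1/6}\log N$ for both choices of $X$. Also $\|s_0\|\Lambda^{1/2}=\eta N^{-\alpha}k\lesssim\log N$. Thus c) holds.

*The peak.* Let $t_0=k^{-2}$ and $\varphi^\perp=\varphi-\Pi_{\mathcal T_{y^0}}\varphi$. Since $g_*\perp\mathcal T_{y^0}$,

$$\Pi_{\mathcal T}g_*=\frac{(g_*,\varphi)}{\|\varphi^\perp\|^2}\,\varphi^\perp.$$

By (5.3), $\varphi-\varphi^\perp\to0$ uniformly. In both cases $\varphi(t_0)=k/e+o(1)$. As $3e/2<5$, for large $N$ we find

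$$p\ge\eta N^{-\alpha}k/5\ge24\log N.$$

We choose $\gamma=\nu$. Then $\gamma\|s_0\|\lesssim p\sigma_V$, and $\bar k^3e^{-p/4}\lesssim N^{-3}$ is negligible compared with $\gamma/L=k^{-2}$. Propositions 4.3 and 4.4 give $R_\ell\lesssim N^{-2\alpha-1}$ and $E_\ell\gtrsim\nu^2k^{-2}$. Hence

$$R_\ell\lesssim N^{-2\alpha-1},\qquad E_\ell\gtrsim\begin{cases}N^{-2\alpha}(\log N)^{-2}&\text{in case (i)},\\N^{-\alpha(4-4/r)}(\log N)^{-3}&\text{in case (ii)}.\end{cases} \tag{5.4}$$

For $y^0=0$, case (i) already shows that the bound of Theorem 3.3 is attained up to a constant, with $\ell=1$ and $R_1\to0$.

**5.3. Example 2 (heat flow of a bounded initial value).** Fix an integer $m\ge7$ and let $n\to\infty$ through the even integers. Set

$$\Gamma=8^n,\qquad N=\Gamma^m,\qquad N_j=8^jN,\qquad B=120\,m\log8,$$

$$u=\frac1n\sum_{j=1}^nN_j^{-1}e^{-N_j^2t}\cos(N_jx_1),\qquad s=B\,S(t)\sum_{j=1}^n(-1)^j\beta_{N_j}.$$

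*Size of the data.* Both functions solve the homogeneous heat equation. By (5.1) and (5.2),

$$\|u+s\|_{\mathcal Z}\lesssim n^{-1/2}+N^{-1/2}\to0,\qquad\|u\|_{L^\infty(Q)}\le1/N,\qquad\|s\|_{L^\infty(Q)}\le C_0B. \tag{5.5}$$

*Assumption 2.* Take $k=N$, $\bar k=4\Gamma N$ and $\Lambda=L=\Gamma^2N^2$. Then a) holds. The space $\mathcal T_u$ is spanned by $\varphi_j=\sqrt2N_je^{-N_j^2t}$, $1\le j\le n$. On $(0,T)$ and on $(0,\infty)$ their Gram matrix has diagonal entries $1-o(1)$ and off-diagonal entries in $[0,2\cdot8^{-|i-j|}]$. The off-diagonal row sums are at most $4/7$. Thus $\|\sum c_j\varphi_j\|^2\asymp\sum c_j^2$ on both intervals.

For $g\in\mathcal T_{y^0}$ we have $|(\varphi_j,g)|\lesssim\|g\|/N_j$. These facts give b), the bound $\|K_ug\|_V\lesssim N^{-2}\|g\|$, and

$$\sigma_V\gtrsim n^{-1}(\Gamma N)^{-1},\qquad\sigma_H\gtrsim n^{-1}(\Gamma N)^{-2}.$$

From $\|s(t)\|_V\le e^{-N^2t}\|s(0)\|_V$ we get $\|K_sg\|_V\lesssim N^{-2}\|g\|$. The energy estimate for the heat equation and the frequency bounds give

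$$\varepsilon_V\lesssim\|s(0)\|_H\lesssim N^{-3/2},\qquad\varepsilon_H\lesssim N^{-5/2},\qquad\|s_t\|_{L^2(0,T;V)}\le\bar k^2\varepsilon_V.$$

Finally, $|s_0(t)|\le B\sum_je^{-N_j^2t}$ implies $\|s_0\|_{L^2(0,\infty)}\lesssim1/N$. Hence $\delta(1+\|s_0\|\Lambda^{1/2})\lesssim n\Gamma^3N^{-1/2}\to0$, and c) holds.

*The peak.* Let $t_0=0$, and let $\Pi_\infty$ be the orthogonal projection in $L^2(0,\infty)$ onto the span of the $\varphi_j$. We use a classical computation for Müntz systems; compare [2]. Let $a>0$ differ from all $N_i^2$. The Laplace transform of $(I-\Pi_\infty)e^{-at}$ is rational. It has at most simple poles at the points $-N_i^2$, and its only other pole is a simple one at $-a$ with residue $1$. It vanishes at infinity and at the points $N_i^2$. Therefore it equals

$$\frac{\mathcal B(a)}{z+a}\prod_{i=1}^n\frac{z-N_i^2}{z+N_i^2},\qquad\text{where }\mathcal B(a)=\prod_{i=1}^n\frac{a-N_i^2}{a+N_i^2}.$$

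Consequently $(I-\Pi_\infty)e^{-at}$ takes the value $\mathcal B(a)$ at $t=0$.

Let $3N_j^2\le a\le12N_j^2$. Then $\mathcal B(a)$ has the sign $(-1)^{n-j}=(-1)^j$. The factors with $i=j$ and $i=j+1$ have modulus at least $1/2$ and $2/3$, respectively. The product of the other moduli is at least $1-\frac2{63}\big(\frac13+\frac{12}{64}\big)>\frac34$. Hence $(-1)^j\mathcal B(a)\ge1/4$.

It follows that $\rho=s_0-\Pi_\infty s_0$ satisfies $\rho(0)\ge Bn/4$. Since $n$ is even, $s_0(0)=0$, and so $|(\Pi_\infty s_0)(0)|\ge Bn/4$.

On $[0,T]$ we have $\Pi_{\mathcal T}s_0=\Pi_\infty s_0+\Pi_{\mathcal T}\rho$. The coefficients of $\Pi_\infty s_0$ with respect to the $\varphi_j$ are $O(1/N)$, so $|\rho(t)|\lesssim\Gamma e^{-N^2t}$. Thus

$$|(\rho,g)|\lesssim\Gamma N^{-2}\|g\|\quad\text{for }g\in\mathcal T_{y^0},\qquad|(\rho,\varphi_j)|=\Big|\int_T^\infty\rho\varphi_j\,dt\Big|\lesssim\Gamma e^{-N^2T}.$$

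By (4.2) and (4.3), $|(\Pi_{\mathcal T}\rho)(0)|\lesssim\Gamma^2/N\to0$. Therefore $p\ge Bn/5=24\log N$ for large $n$.

We choose $\gamma=1/\Gamma$. Then $\gamma\|s_0\|\lesssim(\Gamma N)^{-1}\lesssim p\sigma_V$. Since $m\ge7$, the quantity $\bar k^3e^{-p/4}\lesssim\Gamma^3N^{-3}$ is negligible compared with $\gamma/L=\Gamma^{-3}N^{-2}$. Propositions 4.3 and 4.4 yield

$$R_\ell\lesssim\Gamma^4N^{-3}=N^{-3+4/m},\qquad E_\ell\gtrsim\Gamma^{-5}N^{-2}=N^{-2-5/m}. \tag{5.6}$$

## APPENDIX: PROOFS

**Proof of Lemma 3.1.** The Neumann heat kernel $G_t$ of a bounded Lipschitz domain satisfies

$$|\partial_t^jG_t(x,x')|\le Ct^{-j-d/2}e^{-c|x-x'|^2/t}\qquad(j=0,1,\ \ 0<t\le T+1)$$

for some $c>0$; see [10, Chapter 6]. Hence $\|A^jS(t)\|_{L^q\to L^\infty}\le Ct^{-j-d/(2q)}$ for $2\le q\le\infty$. Let $0<h\le1$. Since $(I-S(h^2))S(t)=\int_t^{t+h^2}AS(t')\,dt'$, we have

$$\|(I-S(h^2))S(t)\|_{L^q\to L^\infty}\le Ct^{-d/(2q)}\min\{1,h^2/t\}. \tag{A.1}$$

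Write $y(t)=S(t)y_\circ+\int_0^tS(t-t')F(t')\,dt'$ with $F=f-\sinh(by)$. For the first term we use (A.1) with $q=\infty$, where the right-hand side has $L^2(0,T)$ norm at most $Ch$. For the second term we take $q=2$ if $d\le2$ and $q=\min\{r,3\}$ if $d=3$. Then $\|F\|_{L^2(0,T;L^q)}\le C$, and the right-hand side of (A.1) has $L^1(0,T)$ norm at most $Ch^{2-d/q}$. With the convention $\alpha=1$ for $d\le2$, Young's convolution inequality gives

$$\|(I-S(h^2))y\|_{L^2(0,T;L^\infty(\Omega))}\le Ch^\alpha.$$

Next,

$$\|AS(t)\|_{V\to L^\infty}\le\|S(t/2)\|_{H\to L^\infty}\|AS(t/2)\|_{V\to H}\le Ct^{-1/2-d/4}.$$

Since $S(h^2)=S(1)+\int_{h^2}^1AS(t)\,dt$, the norm $\|S(h^2)\|_{V\to L^\infty}$ is at most $C\log(e/h)$ for $d\le2$ and at most $Ch^{-1/2}$ for $d=3$.

The operators $S(h^2)$ and $\Pi^\ell$ act on different variables. By (2.2),

$$\varrho=S(h^2)\varrho+(I-\Pi^\ell)(I-S(h^2))y.$$

Therefore $\|\varrho\|_*\le\|S(h^2)\|_{V\to L^\infty}\,\varepsilon+Ch^\alpha$. We choose $h=\varepsilon$ if $d\le2$ and $h=\varepsilon^{2/(2\alpha+1)}$ if $d=3$. □

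**Proof of Proposition 3.2.** Set

$$\tau=\varepsilon^2+\frac{8M^2\|\varrho\|_*^2}{\log^2(1/\varepsilon)}.$$

We must show $E_\ell\le C\tau$. By (2.4) we may assume $\tau\le T$.

*Step 1: the comparison function.* Extend functions of time to $[0,2T]$ by even reflection at $T$, and denote the Steklov average of $z$ by $z^\tau(t)=\tau^{-1}\int_t^{t+\tau}z$. Put

$$\zeta=y-y^\tau,\qquad w=\mathcal P^\ell y^\tau=y^\tau-\varrho^\tau,\qquad\xi=y-w=\zeta+\varrho^\tau.$$

From $\|y\|_{\mathcal Z}\le C$, $\|\zeta\|_V^2\le\|\zeta\|_H\|(I+A)\zeta\|_H$ and $\varepsilon^2\le\tau$ we obtain

$$\|\zeta\|_{L^2(0,T;H)}\le C\tau,\qquad\|\zeta\|^2_{C([0,T];H)}+\|\zeta\|^2_{L^2(0,T;V)}+\|\xi\|^2_{L^2(0,T;V)}\le C\tau. \tag{A.2}$$

If $X=V$, the definition of $R_\ell$ gives $\|\varrho\|_{C([0,T];H)}\le C\varepsilon$. If $X=H$, then $\|\varrho\|_{H^1(0,T;H)}\le\|y\|_{H^1(0,T;H)}\le C$, and interpolation gives $\|\varrho\|^2_{C([0,T];H)}\le C\varepsilon$. With the Cauchy–Schwarz inequality we find, in both cases and for all $t$,

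$$\|\varrho^\tau(t)\|_H^2\le C\varepsilon,\qquad\|\varrho^\tau(t)\|_V\le\sqrt2,\qquad\|\varrho^\tau(t)\|_{L^\infty}\le\sqrt{2/\tau}\,\|\varrho\|_*\le\frac{\log(1/\varepsilon)}{2M}.$$

Splitting $\Omega$ according to whether $|\varrho^\tau(t)|\le1$, we get

$$\int_\Omega e^{2M|\varrho^\tau(t)|}\,dx\le e^{2M}|\Omega|+\varepsilon^{-1}\|\varrho^\tau(t)\|_H^2\le C.$$

Hence

$$\|w(t)\|_V+\|e^{M|w(t)|}\|_H\le C\quad\text{for all }t. \tag{A.3}$$

The mean value theorem, Hölder's inequality and $V\hookrightarrow L^4(\Omega)$ now yield

$$|\langle\sinh(by)-\sinh(bw),\psi\rangle_H|\le C\|\xi\|_V\|\psi\|_V\quad\text{for }\psi\in V. \tag{A.4}$$

*Step 2: a modified initial value.* Let $z$ solve (2.3) with $z(0)=w(0)$. Then

$$y^\ell(0)-z(0)=\mathcal P^\ell\zeta(0)=\zeta(0)-\varrho(0)+\varrho^\tau(0).$$

The $H$ norm of this difference is at most $C\sqrt\tau$. To see this, use the middle expression if $X=H$ and the last one if $X=V$. Monotonicity of the nonlinearity then gives $\|y^\ell-z\|^2_{L^2(0,T;V)}\le C\tau$.

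Now test the equation for $z$ with $z_t$. The potential $\int_0^a\sinh(ba')\,da'$ lies between $0$ and $|a|e^{M|a|}$, so (A.3) bounds the initial energy. We conclude that $\|z_t\|_{L^2(0,T;H)}\le C$.

*Step 3: the error equation.* Let $\vartheta=w-z$, so that $\vartheta(0)=0$ and $y-z=\xi+\vartheta$. Subtract the equations for $y$ and $z$ and test with $\vartheta$. Monotonicity and (A.4) give

$$\frac12\|\vartheta(t)\|_H^2+\int_0^t\|\nabla\vartheta\|_H^2\le-\int_0^t\langle\zeta_t+\varrho^\tau_t,\vartheta\rangle_H+C\int_0^t\|\xi\|_V\|\vartheta\|_V.$$

The term with $\varrho_t^\tau$ vanishes if $X=H$. It is at most $C\varepsilon\|\vartheta\|_{L^2(0,t;V)}$ if $X=V$. In the term with $\zeta_t$ we integrate by parts:

$$-\int_0^t\langle\zeta_t,\vartheta\rangle_H=-\langle\zeta(t),\vartheta(t)\rangle_H+\int_0^t\langle\zeta,y_t^\tau-z_t\rangle_H-\int_0^t\langle\zeta,\varrho_t^\tau\rangle_H.$$

By (A.2) and Step 2, the first integral on the right has modulus at most $C\tau$. So does the second: we use $\|\varrho_t\|_{L^2(0,T;H)}\le C$ if $X=H$, and $\|\varrho_t\|_{L^2(0,T;V')}\le\sqrt\tau$ if $X=V$. Altogether,

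$$\frac12\|\vartheta(t)\|_H^2+\int_0^t\|\nabla\vartheta\|_H^2\le C\tau+C\sqrt\tau\big(\|\vartheta(t)\|_H+\|\vartheta\|_{L^2(0,t;V)}\big).$$

The inequalities of Young and Gronwall give $\|\vartheta\|^2_{L^2(0,T;V)}\le C\tau$. The claim follows from $y-y^\ell=\xi+\vartheta+(z-y^\ell)$. □

**Proof of Proposition 4.3.** By orthogonality, $K_y^*K_y=K_{\bar u}^*K_{\bar u}+K_s^*K_s$. Thus (4.3) gives $\lambda_\ell\gtrsim\sigma_X^2$. Since $K_{\bar u}$ has rank $\ell$, the optimality of POD gives

$$\lambda_{\ell+1}\le\|\varrho\|^2_{L^2(0,T;X)}\le\varepsilon_X^2. \tag{A.5}$$

As $\delta\to0$, we get $\lambda_\ell>\lambda_{\ell+1}$ for large $N$.

By (4.3), each $v\in\mathcal T$ equals $K_{\bar u}^*\psi$ for some $\psi\in\operatorname{ran}K_{\bar u}$ with $\|\psi\|_X\lesssim\|v\|/\sigma_X$. Since $K_s^*\psi=0$, we have $v=K_y^*\psi$, and so

$$\|(I-\Pi^\ell)v\|\le\lambda_{\ell+1}^{1/2}\|\psi\|_X\lesssim\delta\|v\|.$$

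The spaces $\mathcal T$ and $\operatorname{ran}\Pi^\ell$ have the same dimension, so their largest principal angle is symmetric in the two spaces. This proves (4.4).

If $X=H$, the bound for $R_\ell$ follows from (A.5), because all frequencies of $\varrho$ have modulus at most $\bar k$.

Let $X=V$. The coefficient functions of $(I-\mathcal P^\ell)\bar u=\varrho-(I-\mathcal P^\ell)s$ belong to $\mathcal T$, and its norm in $L^2(0,T;V)$ is at most $2\varepsilon_V$. By (4.3),

$$\|\varrho_t\|_{L^2(0,T;V)}\lesssim\Lambda\varepsilon_V+\|s_t\|_{L^2(0,T;V)}.$$

It remains to show that $\chi=\varrho_t(t)$ satisfies $\|\chi\|_{V'}\lesssim k^{-2}\|\chi\|_V$.

This element is $V$-orthogonal to $V^\ell$ and lies in $\operatorname{ran}K_y$. Thus it has an orthogonal decomposition $\chi=\chi_0+\chi_1$ with $\chi_0\in\operatorname{ran}K_{y^0}$ and $\chi_1\in\operatorname{ran}K_{u+s}$. The frequency bound gives $\|\chi_1\|_{V'}\le k^{-2}\|\chi\|_V$.

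Since $K_{y^0}$ is a fixed operator of finite rank, we can write $\chi_0=K_{y^0}g$ and $g=K_{y^0}^*\psi=K_y^*\psi$, where $g\in\mathcal T_{y^0}$, $\psi\in\operatorname{ran}K_{y^0}$ and $\|g\|+\|\psi\|_V\lesssim\|\chi_0\|_V$. By Assumption 2-c),

$$\|\chi_0\|_V^2=\langle\chi,K_yK_y^*\psi\rangle_V-\langle\chi,K_{u+s}g\rangle_V\lesssim(\lambda_{\ell+1}+k^{-2})\|\chi\|_V\|\chi_0\|_V.$$

Since $\lambda_{\ell+1}\le\varepsilon_V^2\lesssim k^{-2}$, we obtain $\|\chi_0\|_{V'}\le\|\chi_0\|_V\lesssim k^{-2}\|\chi\|_V$. □

**Proof of Proposition 4.4.** Let $\kappa\in\mathcal T$ satisfy $(\kappa,v)=v(t_0)$ for all $v\in\mathcal T$. Then

$$\|\kappa\|\lesssim\Lambda^{1/2},\qquad K_{\bar u}\kappa=\bar u(t_0),\qquad|(\kappa,s_0)|=p.$$

Let $0<c\le\min\{1,T/2\}$ and $I=[t_0,t_0+c\gamma/L]$. Suppose that $t\in I$ and $w\in V^\ell$ satisfy $\|w-y(t)\|_V\le c\gamma$. We show that $w$ has a high peak if $c$ is small. Until $c$ is fixed, the implied constants do not depend on it.

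By (2.2), $w=K_{\bar u}v+K_sv$ with $v\in\operatorname{ran}\Pi^\ell$. Orthogonality and Assumption 2-b) give

$$\|K_{\bar u}(v-\kappa)\|_V\le\|w-y(t)\|_V+\|\bar u(t)-\bar u(t_0)\|_V\lesssim c\gamma.$$

By (4.3), $\|\Pi_{\mathcal T}v-\kappa\|\lesssim c\gamma/\sigma_V$. We add (4.4), use $\|v\|\le\|v-\kappa\|+\|\kappa\|$, and absorb the term $\delta\|v-\kappa\|$. This gives

$$\|v-\kappa\|\lesssim c\gamma/\sigma_V+\delta\Lambda^{1/2}.$$

Therefore $|(v-\kappa,s_0)|\lesssim cp+o(1)$.

Moreover, $|(K_{\bar u}v)(0)|\lesssim\|K_{\bar u}v\|_V\lesssim1$. Indeed, $K_{y^0}v$ lies in a fixed finite-dimensional space, and the one-dimensional Sobolev embedding applies to $K_uv$. Since $w(0)=(K_{\bar u}v)(0)+(v,s_0)$, we can fix $c$ so that $|w(0)|\ge p/2$ for large $N$.

The function $w$ is a cosine polynomial of degree at most $\bar k$ in each variable. Bernstein's inequality $\|\partial_iw\|_{L^\infty}\le\bar k\|w\|_{L^\infty}$ shows that $|w|\ge p/4$ on a subset of $\Omega$ of measure $\gtrsim\bar k^{-3}$. Hence

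$$\int_\Omega w\sinh w\,dx\gtrsim\bar k^{-3}e^{p/4}.$$

We apply this to $w=y^\ell(t)$. By Assumption 2-a) the right-hand side of (2.4) is bounded. Thus the set of $t\in I$ with $\|y^\ell(t)-y(t)\|_V\le c\gamma$ has measure $\lesssim\bar k^3e^{-p/4}=o(|I|)$. For large $N$ this gives $E_\ell\ge c^2\gamma^2|I|/2\gtrsim\gamma^3/L$. □

**Proof of Theorem 4.1.** We use a gliding hump argument.

*Step 1: continuity.* Let $y_i\to y$ in $\mathcal Z$, with $(y_i)$ bounded in $L^\infty(Q)$, and suppose that $\lambda_\ell>\lambda_{\ell+1}$ holds for $y$. Then $K_{y_i}\to K_y$ as operators into $D(A)\hookrightarrow L^\infty(\Omega)$. Hence the gap persists for large $i$, and the projections $\Pi^\ell$ converge in norm.

By (2.2) the POD spaces have bases that converge in $D(A)$. Since $\langle\chi,\psi\rangle_V=\langle\chi,(I+A)\psi\rangle_H$, the projections $\mathcal P^\ell$ converge as operators from $H$ to $D(A)$. So $R_\ell(y_i)\to R_\ell(y)$.

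In these bases (2.3) is a system of ordinary differential equations. Its matrices and initial values converge, its nonlinearity converges locally uniformly, and its right-hand side converges in $L^2(0,T)$. The solutions are bounded by (2.4), so they converge uniformly by Gronwall's lemma. Thus $E_\ell(y_i)\to E_\ell(y)$.

Consequently, for a single $j$, condition (4.1) is open in the $\mathcal Z$ topology on each ball of $L^\infty(Q)$.

*Step 2: one increment.* Let $y^0$ be elementary. We claim that $\omega(R_\ell)=o(E_\ell)$ as $N\to\infty$ in each of the three cases.

- For a) use Example 1(i). By (5.4), $\omega(R_\ell)\le\omega(CN^{-2\alpha-1})=o\big(N^{-2\alpha}(\log N)^{-2}\big)$.
- For b) use Example 1(ii). Here $R_\ell^{8/9}\lesssim N^{-8\alpha/3}$ because $\alpha<1$, and $4-4/r<8/3$.
- For c) use Example 2 and (5.6), with $m$ so large that $\theta'(3-4/m)>2+5/m$.

Thus, for any $j$, the function $y^0+u+s$ satisfies (4.1) at a rank $\ell_j>\dim\mathcal T_{y^0}$ once $N$ is large. In a) and b) the increment $u+s$ can be made arbitrarily small in $\mathcal D$, by choosing $\eta$ before $N$. In c) it is arbitrarily small in $\mathcal Z$ by (5.5).

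*Step 3: iteration.* Start with $y^{(0)}=0$, and obtain $y^{(j)}$ by applying Step 2 to $y^0=y^{(j-1)}$. The ranks increase because $\ell_j\le\dim\mathcal T_{y^{(j)}}<\ell_{j+1}$.

In a) and b) we let the $\mathcal D$ norms of the increments have an arbitrarily small prescribed sum. In c) we take each new $N$ larger than all earlier frequencies. Since every $n$ is even, the bumps of all increments together form one alternating sum as in (5.2). Hence $\|y^{(j)}\|_{L^\infty(Q)}\le1+C_0B$. In all cases the $y^{(j)}$ stay in a fixed closed ball of $L^\infty(Q)$.

By Step 1 there is $\iota_j>0$ such that the $j$-th condition (4.1) holds for all functions in this ball within $\mathcal Z$ distance $\iota_j$ of $y^{(j)}$. For $i\ge2$ we require the $i$-th increment to have $\mathcal Z$ norm at most $2^{-i}\min_{j<i}\iota_j$. Then $y^{(j)}$ converges in $\mathcal Z$ to a bounded function $y$ that satisfies (4.1) for every $j$.

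Set $y_\circ=y(0)$ and $f=y_t+Ay+\sinh y$. In a) and b) the convergence also holds in $\mathcal D$, so the data are as small as required, and $y_\circ=0$ in b). In c) we have $y_\circ\in V\cap L^\infty(\Omega)$ and $y_t+Ay=0$, so $f=\sinh y\in L^\infty(Q)$. □
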